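\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usetikzlibrary{arrows.meta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Common Lower Bound for Dantzig and Modified Simplex in Deterministic Discounted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an explicit deterministic two-player discounted game with $6n+2$ states, Dantzig's rule and modified simplex make the same unique choice for $2(2^n-1)$ consecutive switches. This gives a short, self-contained proof of the theorem of Qiao and Yao that every adaptive combination of the two rules needs exponentially many switches. Both rules are analyzed from one three-row table of shortest-path distances. The rewards are integers that do not depend on the discount $\gamma$, and the games also give a common lower bound of $\Omega(h/\log^3h)$ switches at horizon $h=(1-\gamma)^{-1}$.
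\end{abstract}

\section{Introduction}

Strategy iteration can score a candidate switch by its one-step advantage, as Dantzig's rule does, or by the total value it gains once the opponent has responded, as modified simplex does. Qiao and Yao~\cite{QY} prove that, in deterministic discounted games, no adaptive choice between these scores avoids exponential trajectories. Their proof analyzes Bland's rule on a one-player counter and then lifts the counter to a game with two replicas of each state. In the lifted game, the gain from a switch spreads to other states. It must be bounded by summing Bellman residuals along plays, and the resulting losses are absorbed by geometrically spaced gate parameters. Can the game be arranged so that there is no spreading to control?

A counter with two gates per level achieves this. The maximizing player (Max) decides which gates are open, and the minimizing player (Min) leaves the level through the cheapest open gate. To profit at level $i$, Max must first open the expensive gate and then close the cheap one. Up to a small discounting error, both switches have advantage $i$. The first raises the value of a single state, so its total gain is also $i$. The second gains at least $i$, because an improving switch always gains at least its advantage. Both rules therefore work on the highest unfinished level, and this order counts in binary.

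\subsection{Main contributions}

\textbf{A direct proof of the common lower bound.} Theorem~\ref{thm:main} determines the trajectory of both rules, and Corollary~\ref{cor:QY} recovers \cite[Theorem~3.2]{QY} with its exact game class, state count, and switch count. The proof uses no auxiliary one-player process, no simulation of Bland's rule, and no estimate of how gains propagate. A single comparison handles both rules and both switches of an increment. The only outside facts used are the standard properties of the Bellman operator recalled in Section~\ref{sec:model}.

\textbf{Nearly linear dependence on the horizon.} The common lower bound in \cite[Remark~5.2]{QY} grows as $\exp(\Theta(\log h/\log\log h))$ in the horizon $h$. Here the priorities of the levels are simply $1,\dots,n$, which improves the bound to $\Omega(h/\log^3h)$ (Corollary~\ref{cor:horizon}).

\subsection{Related work}

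Dantzig's rule is strongly polynomial on deterministic Markov decision processes (MDPs)~\cite{PY} and on deterministic games in which no cycle involves both players~\cite{MSY}. Jia, Wen, and Ye~\cite{JWY} introduce modified simplex for games and bound both rules in terms of the horizon. For stochastic MDPs, Disser and Mosis~\cite{DM} prove an exponential lower bound for all combinations of the Dantzig, Bland, and Largest Increase rules.

The construction below borrows from several sources. Min gates whose return actions cap an advantage are due to Mei~\cite{Mei} and, independently, Qiao and Yao~\cite{QY}. The layered graph refines the one Mei uses for Dantzig's rule alone (Remark~\ref{rem:dantzig}), and it counts in the same way, by reversing the order of two values at each level. Related counters appear in the work of Disser, Loho, Maat, and Mosis~\cite{DLMM} and of Bj\"orklund and Vorobyov~\cite{BV}, who also evaluate strategies by shortest distances to a sink.

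Splitting a switch between two Max states joined by returns, so that its first half gains little, is the idea of Qiao and Yao. In local search, Kaznatcheev and van Marle~\cite{KM} similarly make steepest ascent follow a prescribed order by inserting intermediate states of small gain. The new ingredient here is a level that shows the rest of the game only the smaller of its two Max values, which hides the first half of a switch from all other levels.

\section{Game model and improvement rules}\label{sec:model}

A deterministic discounted game has $N$ states, each owned by Max or Min, and a rational discount $\gamma\in(0,1)$ with horizon $h=(1-\gamma)^{-1}$. The owner of the current state $u$ picks an action $a:u\to w$, Max receives the reward $c(a)$, and play moves to $w$. A play with actions $a_0,a_1,\dots$ pays $\sum_t\gamma^tc(a_t)$.

A Max strategy $\sigma$ fixes one action at each Max state. Its value $W^\sigma(v)$ is the least payoff of a play from $v$ consistent with $\sigma$. Let $(\mathcal T_\sigma z)(u)$ be the minimum of $c(a)+\gamma z(w)$ over the actions $a:u\to w$ consistent with $\sigma$. The operator $\mathcal T_\sigma$ is a monotone contraction with fixed point $W^\sigma$, and a stationary Min strategy attains $W^\sigma$ from all states exactly when it uses only minimizing actions \cite[Section~6.2]{Put}.

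For a Max action $a:u\to w$, let $\sigma^a$ be the result of switching $\sigma$ to $a$ at $u$. The \emph{advantage} and the \emph{gain} of this switch are
\[
 G_\sigma(a)=c(a)+\gamma W^\sigma(w)-W^\sigma(u),\qquad
 \Delta_\sigma(a)=\sum_v\bigl(W^{\sigma^a}(v)-W^\sigma(v)\bigr),
\]
where the sum is over all states. \emph{Dantzig's rule} makes a switch of largest positive advantage, and \emph{modified simplex} makes a switch of largest positive gain. A \emph{run} applies either rule at each step until no such switch remains. The choice of rule and the tie breaking may depend arbitrarily on the history.

Call $a$ \emph{improving} if $G_\sigma(a)>0$. By the following standard fact, both rules choose among the improving actions and stop when there are none.

\begin{lemma}[Gain and advantage]\label{lem:gain}
If $G_\sigma(a)>0$, then $\Delta_\sigma(a)\ge G_\sigma(a)$. Otherwise $\Delta_\sigma(a)\le0$.
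\end{lemma}
\begin{proof}
Applying $\mathcal T_{\sigma^a}$ to $W^\sigma$ adds $G_\sigma(a)$ at $u$ and changes nothing else. By monotonicity, the iterates are nondecreasing in the first case and nonincreasing in the second. They converge to $W^{\sigma^a}$.
\end{proof}

As in~\cite{QY}, a game belongs to $\mathcal C_1$ if, in every strongly connected component (SCC) containing states of both players, each Min state has at most one action that stays in the component.

\section{The common exponential lower bound}\label{sec:results}

\begin{theorem}[A common trajectory for both rules]\label{thm:main}
For every $n\ge1$, there is a game $\mathcal G_n\in\mathcal C_1$ with $N=6n+2$ states and Max strategies $\sigma_0,\dots,\sigma_{2^n-1}$ with the following property. For every discount with
\[
 h\ge h_n:=2N^2n2^n,
\]
every run from $\sigma_\nu$ makes exactly $2(2^n-1-\nu)$ switches, and the two rules have the same unique choice at each step. The game has at most two actions per state, at most four states per SCC, and integer rewards in $[0,n2^n]$.
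\end{theorem}

Section~\ref{sec:counter} proves the theorem. Its first consequence is the statement of Qiao and Yao.

\begin{corollary}[{\cite[Theorem~3.2]{QY}}]\label{cor:QY}
For every $k\ge1$, some game in $\mathcal C_1$ with $12k+12$ states has a Max strategy from which every run makes exactly $2(2^{k+1}-k-2)$ switches.
\end{corollary}
\begin{proof}
Take $n=\nu=k+1$ and $\gamma=1-1/h_n$. Add $6k+4$ isolated Min states with zero-reward self-loops. Their values are always zero, so they affect neither rule.
\end{proof}

This game has an $O(k^2)$-bit encoding. Dividing all rewards by $n2^n$ places them in $[0,1]$ and leaves the trajectory unchanged.

\begin{corollary}[Dependence on the horizon]\label{cor:horizon}
For every rational $h\ge h_1$, some game in $\mathcal C_1$ with horizon $h$ and $\Theta(\log h)$ states has a Max strategy from which every run makes $\Omega(h/\log^3h)$ switches.
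\end{corollary}
\begin{proof}
Start from $\sigma_0$ in $\mathcal G_n$, where $n$ is largest with $h_n\le h$. Then $h=\Theta(n^32^n)$.
\end{proof}

For Dantzig's rule alone, \cite[Corollary~3.3]{QY} gives the stronger bound $\Omega(h/\log h)$.

\section{A binary counter with two gates per level}\label{sec:counter}

The game is first evaluated without discounting, where its values are integers. The discount is too close to one to disturb any comparison that matters.

\subsection{The construction}

Put $r_i=n2^{n-i}$ for $0\le i\le n$. Each level $i=0,\dots,n$ has two Min states $p_i^0,p_i^1$, called its \emph{ports}. At level $0$, the port $p_0^0$ is a sink with a zero-reward self-loop, and $p_0^1$ has a single action, which leads to the sink with reward $r_0$. Each level $i\ge1$ also has two Max states $x_i^0,x_i^1$ and two Min states $g_i^0,g_i^1$, called its \emph{gates}. For $j\in\{0,1\}$, the actions are as follows (Figure~\ref{fig:level}).

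\begin{center}
\begin{tabular}{llll}
\toprule
State & Owner & First action & Second action\\
\midrule
$x_i^j$ & Max & to $g_i^j$, reward $0$ & to $x_i^{1-j}$, reward $0$\\[2pt]
$g_i^j$ & Min & \emph{exit} to $p_{i-1}^j$, reward $0$ & \emph{return} to $x_i^{1-j}$, reward $i$\\[2pt]
$p_i^0$ & Min & to $p_{i-1}^0$, reward $r_i$ & to $p_{i-1}^1$, reward $r_i$\\[2pt]
$p_i^1$ & Min & to $x_i^0$, reward $0$ & to $x_i^1$, reward $0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[font=\small,
 e/.style={-{Stealth[length=2mm]},semithick},
 mx/.style={circle,draw,minimum size=9mm,inner sep=1pt},
 mn/.style={rectangle,draw,minimum size=9mm,inner sep=2pt}]
\node[mn] (p1) at (0,0) {$p_i^1$};
\node[mx] (x0) at (2.2,1.2) {$x_i^0$};
\node[mx] (x1) at (2.2,-1.2) {$x_i^1$};
\node[mn] (g0) at (5.4,1.2) {$g_i^0$};
\node[mn] (g1) at (5.4,-1.2) {$g_i^1$};
\node[mn] (q0) at (8,1.2) {$p_{i-1}^0$};
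\node[mn] (q1) at (8,-1.2) {$p_{i-1}^1$};
\node[mn] (p0) at (10.4,0) {$p_i^0$};
\draw[e] (p1)--(x0); \draw[e] (p1)--(x1);
\draw[e] (x0)--(g0); \draw[e] (x1)--(g1);
\draw[e] (x0) to[bend left=15] (x1);
\draw[e] (x1) to[bend left=15] (x0);
\draw[e,dashed] (g0)--node[pos=.2,below]{$i$}(x1);
\draw[e,dashed] (g1)--node[pos=.2,above]{$i$}(x0);
\draw[e] (g0)--(q0); \draw[e] (g1)--(q1);
\draw[e] (p0)--node[above]{$r_i$}(q0);
\draw[e] (p0)--node[below]{$r_i$}(q1);
\end{tikzpicture}
\caption{Level $i$ and the ports of level $i-1$. Circles belong to Max and squares to Min. Returns are dashed, and unlabeled actions pay zero.}\label{fig:level}
\end{figure}

The only SCCs with more than one state are the sets $\{x_i^0,g_i^0,x_i^1,g_i^1\}$, and only the return keeps play inside such a set at a gate. Hence $\mathcal G_n\in\mathcal C_1$, and the structural claims of Theorem~\ref{thm:main} hold.

The gate $g_i^j$ is \emph{open} under $\sigma$ if $\sigma$ moves from $x_i^j$ to $g_i^j$, and \emph{closed} otherwise. Every switch thus opens or closes one gate. A strategy is \emph{admissible} if each level $i\ge1$ has an open gate.

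\subsection{Distances to the sink}

Let $D^\sigma(v)$, the \emph{distance} of $v$, be the least undiscounted total reward of a path from $v$ to the sink consistent with $\sigma$.

\begin{lemma}[The three stages of a level]\label{lem:table}
Let $\sigma$ be admissible. All distances lie in $[0,r_0]$, and the distances of the two ports of level $i$ differ by exactly $r_i$. For $i\ge1$, write $p_{i-1}^L$ for the port of smaller distance (the low port) and $p_{i-1}^H$ for the other (the high port). Then $D^\sigma(v)-D^\sigma(p_{i-1}^L)$ is given on level $i$ by the following table, which also defines the stage of that level.
\[
\begin{array}{cc|cccc|cc}
\text{Stage}&\text{Open gates}&g_i^L&x_i^L&g_i^H&x_i^H&p_i^0&p_i^1\\[2pt]
\hline
0&\text{only }g_i^L&0&0&i&0&r_i&0\\
1&\text{both}&0&0&i&i&r_i&0\\
2&\text{only }g_i^H&0&2r_i&2r_i&2r_i&r_i&2r_i
\end{array}
\]
\end{lemma}
\begin{proof}
Use induction on $i$. The ports of level $0$ have distances $0$ and $r_0$. For $i\ge1$, every path from level $i$ to the sink meets a port of level $i-1$, and on the scale of the table these ports have entries $0$ and $r_{i-1}=2r_i$. So no entry is negative, $g_i^L$ has entry $0$, and $p_i^0$ has entry $r_i$.

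In stages $0$ and $1$, the state $x_i^L$ moves to $g_i^L$ and has entry $0$. Hence $g_i^H$ has entry $\min\{2r_i,i\}=i$. The state $x_i^H$ copies the entry of $x_i^L$ in stage $0$ and that of $g_i^H$ in stage $1$. In stage $2$, the only way out of $\{x_i^L,x_i^H,g_i^H\}$ is the exit to the high port, which all three states reach with zero reward. In every stage, $p_i^1$ takes the smaller of the entries of $x_i^L$ and $x_i^H$.

In each row the port entries differ by $r_i$. No entry exceeds $2r_i$, so no distance on level $i$ exceeds $D^\sigma(p_{i-1}^H)\le r_0$.
\end{proof}

The stage and distances of level $i$ depend only on its open gates and the port distances of level $i-1$. Since rows $0$ and $1$ agree except at $x_i^H$, the table gives two facts.
\begin{itemize}
\item[(A)] Moving level $i$ from stage $0$ to stage $1$ raises the distance of $x_i^H$ by $i$. It changes no other distance in the game and no other level's stage.
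\item[(B)] The high port of level $i$ is $p_i^1$ in stage $2$ and $p_i^0$ in stages $0$ and $1$.
\end{itemize}

\subsection{Discounted values and switch scores}

Set $\varepsilon=1/(2N)$. The assumption $h\ge h_n=2N^2r_0$ and Bernoulli's inequality give
\begin{equation}\label{eq:discount}
 1-\gamma\le1-\gamma^N\le N/h\le\varepsilon/r_0.
\end{equation}

\begin{lemma}[Values are close to distances]\label{lem:close}
If $\sigma$ is admissible, then $D^\sigma(v)-\varepsilon\le W^\sigma(v)\le D^\sigma(v)$ for every state $v$.
\end{lemma}
\begin{proof}
Min can follow a shortest path and rewards are nonnegative, which gives the upper bound. For the lower bound, consider the play from $v$ under a stationary best response. If it reaches the sink, it does so within $N$ moves and pays at least $\gamma^ND^\sigma(v)\ge D^\sigma(v)-\varepsilon$.

Otherwise, every $N$ consecutive moves contain a cycle that avoids the sink. Admissibility excludes the cycles $x_i^0\to x_i^1\to x_i^0$, so this cycle uses a return, whose reward is at least $1$. The play then pays at least
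\[
 \sum_{t\ge1}\gamma^{tN}=\frac1{1-\gamma^N}-1\ge\frac{r_0}{\varepsilon}-1\ge r_0\ge D^\sigma(v).\qedhere
\]
\end{proof}

\begin{lemma}[Scores of the improving actions]\label{lem:scores}
Let $\sigma$ be admissible. A level in stage $2$ has no improving action. A level $i$ in stage $0$ or $1$ has exactly one, and it advances the level to the next stage. The advantage and the gain of this action both exceed $i-\frac12$. In stage $0$, both are at most $i+\frac12$.
\end{lemma}
\begin{proof}
Each stage allows two switches. If $g_i^j$ is the only open gate, then $W^\sigma(x_i^{1-j})=\gamma W^\sigma(x_i^j)$, so closing it has advantage $(\gamma^2-1)W^\sigma(x_i^j)\le0$. For the four remaining switches, Lemma~\ref{lem:table} gives
\[
\begin{array}{cllc}
\text{Stage}&\text{Switch}&\text{Action }u\to w&D^\sigma(w)-D^\sigma(u)\\[2pt]
\hline
0&\text{open }g_i^H&x_i^H\to g_i^H&i\\
1&\text{close }g_i^L&x_i^L\to x_i^H&i\\
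1&\text{close }g_i^H&x_i^H\to x_i^L&-i\\
2&\text{open }g_i^L&x_i^L\to g_i^L&-2r_i
\end{array}
\]
By Lemma~\ref{lem:close} and~\eqref{eq:discount}, the advantage $\gamma W^\sigma(w)-W^\sigma(u)$ differs from the last column by at most $\varepsilon+(1-\gamma)r_0\le2\varepsilon<\frac12$. This identifies the improving actions and bounds their advantages. Lemma~\ref{lem:gain} gives the lower bound on their gains. Finally, for the improving action $a$ in stage $0$, the strategy $\sigma^a$ is admissible, so Lemma~\ref{lem:close} and (A) yield
\[
 \Delta_\sigma(a)\le\sum_v\bigl(D^{\sigma^a}(v)-D^\sigma(v)+\varepsilon\bigr)=i+\tfrac12.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\nu=\sum_{i=1}^n\nu_i2^{n-i}$ with $\nu_i\in\{0,1\}$, so that level $n$ holds the least significant bit. Let $\sigma_\nu$ be the admissible strategy that puts each level $i$ in stage $2\nu_i$. Choosing the open gates in the order $i=1,\dots,n$ shows that exactly one such strategy exists.

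At $\sigma_{2^n-1}$ all levels are in stage $2$, and both rules stop. For smaller $\nu$, let $i$ be the largest index with $\nu_i=0$. Apart from level $i$, only levels $j<i$ in stage $0$ have improving actions. By Lemma~\ref{lem:scores}, either rule gives those actions a score of at most $j+\frac12\le i-\frac12$ and gives the improving action at level $i$ a score above $i-\frac12$. Both rules must therefore move level $i$ to stage $1$. By (A), all other stages are unchanged, so the same comparison forces both rules to move level $i$ on to stage $2$.

This second switch does not affect the levels below $i$. By (B), it exchanges the high and low ports of level $i$. If $i<n$, the single open gate of level $i+1$ led to the high port and now leads to the low one, so that level drops from stage $2$ to stage $0$. By (B) its ports are exchanged in turn, and the drop repeats up to level $n$.

Thus bit $i$ has become $1$ and bits $i+1,\dots,n$ have become $0$. Every run passes from $\sigma_\nu$ to $\sigma_{\nu+1}$ by the same two switches, and induction gives the count $2(2^n-1-\nu)$.
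\end{proof}

\begin{remark}[Three-state components for Dantzig's rule]\label{rem:dantzig}
The same table also proves the bound for Dantzig's rule alone in \cite[Theorem~3.1]{QY}. Merge $x_i^0,x_i^1,p_i^1$ into one Max state whose two actions lead to the gates. This gives the graph of Mei~\cite{Mei}, with $4n+2$ states, $8n+2$ actions, and at most three states per SCC. Every strategy now opens exactly one gate per level. Rows $0$ and $2$ of Lemma~\ref{lem:table}, and Lemma~\ref{lem:close}, hold with the same proofs and the same $h_n$ and $\varepsilon$. The only switch at level $i$ has distance difference $i$ in stage $0$ and $-2r_i$ in stage $2$. Dantzig's rule therefore passes from $\sigma_\nu$ to $\sigma_{\nu+1}$ in one uniquely determined switch.

At a Min state with two actions, the two quantities $c(a)+D^\sigma(w)$ are distinct integers, each within $2\varepsilon<\frac12$ of $c(a)+\gamma W^\sigma(w)$. So every Max strategy has a unique stationary best response from all states. Now take $n=\nu=k+1$, add $2k$ isolated Min states with zero-reward loops, and give $2k-2$ of them a second loop of reward $1$. The result has $6k+6$ states and $12k+8$ actions, and Dantzig's rule makes $2^{k+1}-k-2$ switches.
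\end{remark}

\section{Conclusion}

Dantzig's rule and modified simplex agree on $\mathcal G_n$ because every improving switch that they pass over would change only one distance. The two scores of such a switch nearly coincide, and the return rewards $1,\dots,n$ are enough to impose the order of a binary counter. The argument does not treat the deeper lookahead rules of~\cite{QY}, and it leaves open their question whether depth-two lookahead needs exponentially many switches under arbitrary tie breaking.

\begin{thebibliography}{99}

\bibitem{BV} H.~Bj\"orklund and S.~Vorobyov. A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games. \emph{Discrete Applied Mathematics} 155:210--229, 2007.

\bibitem{DLMM} Y.~Disser, G.~Loho, M.~Maat, and N.~Mosis. Lower bounds for ranking-based pivot rules. STACS 2026. arXiv:2512.16684.

\bibitem{DM} Y.~Disser and N.~Mosis. A unified worst case for classical simplex and policy iteration pivot rules. ISAAC 2023. arXiv:2309.14034.

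\bibitem{JWY} Z.~Jia, Z.~Wen, and Y.~Ye. Toward solving 2-TBSG efficiently. arXiv:1906.03553, 2019.

\bibitem{KM} A.~Kaznatcheev and M.~van Marle. Exponential steepest ascent from valued constraint graphs of pathwidth four. arXiv:2405.12906, 2024.

\bibitem{Mei} S.~Mei. Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games. arXiv:2610.27386, 2026.

\bibitem{MSY} S.~Mei, C.~Sun, and Y.~Ye. The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game. arXiv:2606.29568, 2026.

\bibitem{PY} I.~Post and Y.~Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Mathematics of Operations Research} 40(4):859--868, 2015.

\bibitem{Put} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{QY} X.~Qiao and T.~Yao. A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games. arXiv:2611.22977, 2026.

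\end{thebibliography}
\end{document}
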